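# Two-stage instrumental variable estimation in the semiparametric transformation model: follow-up determines the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates of a censored linear transformation model are measured with error, one may predict them from instrumental variables and then analyse the lifetimes using the predictions. We find the best accuracy that any such two-stage procedure can attain when the first-stage error is symmetric with an unknown distribution. The model error has hazard $\mathrm e^y/(1+r\mathrm e^y)$, and $S$ denotes the probability of surviving the study at the highest predicted risk. For $r\notin\{0,1\}$, the minimax rate is $n^{-1/2}$ if $S<2^{-1/r}$. Otherwise it is $n^{-\gamma+o(1)}$ with $\gamma=\frac2\pi\arccos(S^{r/2})$. For proportional hazards it is $\exp\{-(4+o(1))\sqrt{\log(1/S)\log n/\pi}\}$, and for proportional odds no two-stage estimator is consistent. A minimum distance estimator attains these rates without knowledge of $S$.

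## 1. Introduction

The linear transformation model relates an unknown increasing function of a lifetime to a linear predictor. Chen et al. (2002) gave estimating equations for it under right censoring. In many studies, only a noisy version of the covariate is recorded. Sinha and Ma (2014) treated this problem using replicates. For proportional hazards, Song and Wang (2014) and Huang and Wang (2018) used instrumental variables, pairing each subject's surrogate with that subject's lifetime.

Sudheesh et al. (2022) proposed a simpler method for general transformation models. They regress the surrogate on the instruments and put the fitted values into the equations of Chen et al. (2002). The surrogate enters only through the first-stage coefficients, so it could even be recorded in a different sample.

Given the instruments, however, the unexplained part of the covariate is added to the model error and changes its hazard, as in Prentice (1982). Their martingale argument does not account for this, and we show that the consistency claimed in their Theorem 3.1 does not hold in general. One remedy is a parametric frailty in the second stage; see Martínez-Camblor et al. (2019) for a related procedure. We ask whether the second stage can be repaired *without* a model for the first-stage error, and how accurate the best repair is.

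The closest earlier work concerns the mixed proportional hazards model. Horowitz (1996) estimated a transformation model, up to scale, at the root-$n$ rate. The scale is not identified without restrictions on the frailty (Ridder, 1990), and it is identified if the frailty has a finite mean (Elbers and Ridder, 1982). Hahn (1994) found the information to be singular. Ishwaran (1996) and Horowitz (1999) studied the slower rates available under tail conditions. Ridder and Woutersen (2003) recovered the root-$n$ rate by restricting the baseline hazard. In these works the scale is identified from very short lifetimes.

We leave the baseline unrestricted and allow the frailty to have an infinite mean. We assume only that the first-stage error is symmetric and has bounded variance. Delaigle and Hall (2016) and Nghiem et al. (2020) exploited the fact that a symmetric error does not affect the phase of a characteristic function. We borrow this idea for identification, but the phase cannot be estimated directly when follow-up is finite.

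Our results rest on the following observation. For $r>0$, a convolution that uses only earlier times turns the model error into a logistic variable. The convolved distribution is then symmetric, and this symmetry determines the scale. If follow-up extends beyond the centre of symmetry, the symmetry is visible in the data. Otherwise it has to be recovered by analytic continuation across a gap, and we compute the exact cost.

Section 2 describes the estimator. Section 3 gives matching upper and lower bounds, and Section 4 illustrates them. Section 5 has concluding remarks. Proofs are in the Appendix.

## 2. Estimation of regression parameters

Let $X$ and $Z$ be $p$-dimensional row vectors and let $W$ be a $q$-dimensional row vector of instruments. The model of Sudheesh et al. (2022) is
$$l(T)=-X\beta+e,\qquad Z=X+v,\qquad X=WQ+\varepsilon. \tag{2.1}$$
As in their simulations, $e$ has hazard $\mathrm e^y/(1+r\mathrm e^y)$ for a known $r\ge0$. Its distribution function and density are $G$ and $g$. The values $r=0$ and $r=1$ give proportional hazards and proportional odds.

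We observe $n$ independent copies of $(\tilde T,\delta,Z,W)$, where $\tilde T=\min(T,C)$ and $\delta=1\{T\le C\}$. Write $V=WQ$. Let $\widehat Q$ be the least squares coefficient of $Z$ on $W$, set to zero if the design is singular. A **two-stage estimator** is any measurable function of $\widehat Q$ and $(\tilde T_i,\delta_i,W_i)_{i\le n}$.

Fix $0<b_0<b_1$ and $\sigma>0$. Let $\Theta_0$ be the set of $\theta=(\beta,l,F_\varepsilon)$ such that

- $b_0\le|\beta|\le b_1$;
- $l$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$;
- $\varepsilon$ and $-\varepsilon$ have the same law $F_\varepsilon$, and $E|\varepsilon|^2\le\sigma^2$.

The distribution function of $T$ given $V=x$ is
$$F_\theta(t\mid x)=E\,G\{l(t)+(x+\varepsilon)\beta\}.$$

Let $\tau$ be the end of the study, let $\widehat V_i=W_i\widehat Q$, and let $\widehat S_C(t)$ be the Kaplan–Meier estimator of $S_C(t)=P(C\ge t)$. Let $\mathcal F$ consist of the functions on $\mathbb R^p$ whose partial derivatives of orders $0,\dots,p$ are continuous and bounded by one. Define
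$$U_n(\theta)=\sup_{t\le\tau,\ \varphi\in\mathcal F}\left|\frac1n\sum_{i=1}^n\varphi(\widehat V_i)\left\{\frac{\delta_i1\{\tilde T_i\le t\}}{\widehat S_C(\tilde T_i)}-F_\theta(t\mid\widehat V_i)\right\}\right|. \tag{2.2}$$

Choose $\widehat\theta\in\Theta_0$ with $U_n(\widehat\theta)\le\inf_{\Theta_0}U_n+1/n$, and let $\widehat\beta$ be its first component. A measurable choice exists because the family $\{F_\theta\}$ is separable for locally uniform convergence on $[0,\tau]\times\mathbb R^p$. Thus $\widehat\beta$ is a two-stage estimator.

## 3. Asymptotic Properties

Fix $0<S_0<S<1$. We use the following conditions.

**D1.** $W,\varepsilon,v,e,C$ are independent, $C\le\tau$, and $P(C=\tau)>0$.

**D2.** $W$ is bounded and $E(W^TW)$ is positive definite. $V$ takes values in a bounded open set $\mathcal V\subset\mathbb R^p$, on which it has a smooth positive density $f_V$.

**D3.** $\theta\in\Theta_0$, and $v$ is symmetric with $E|v|^2\le\sigma^2$.

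**D4.** $S_0\le1-G(y^*)\le S$, where $y^*=l(\tau)+\sup_{x\in\mathcal V}x\beta$.

Here $1-G(y^*)$ is the probability of surviving the study when the covariate equals the riskiest value that the instruments can predict. The matrix $Q$ and the laws of $W$ and $C$ are held fixed. Let $\Theta$ be the subset of $\Theta_0$ satisfying D4, and put
$$R_n=\inf_{\widetilde\beta\ \text{two-stage}}\ \sup_{\theta\in\Theta,\,F_v}E|\widetilde\beta-\beta|.$$

For $r>0$, we henceforth add $\log r$ to both $e$ and $l$, which does not change the model. With $\kappa=1/r$, we then have
$$1-G(y)=(1+\mathrm e^y)^{-\kappa}\quad(r>0),\qquad 1-G(y)=\exp(-\mathrm e^y)\quad(r=0,\ \kappa=\infty).$$
Set $A=S^{-r}-1$ if $r>0$ and $A=\log(1/S)$ if $r=0$, so that D4 gives $y^*\ge\log A$. When $r>0$ and $A\le1$, define
$$\gamma=\frac2\pi\arccos(S^{r/2})=\frac1\pi\arcsin\frac1{\cosh(\frac12\log A)}. \tag{3.1}$$

Following the approach of Donoho and Liu (1991), we introduce a distance and a modulus of continuity:
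$$\rho(\theta,\theta')=\sup_{t\le\tau,\ \varphi\in\mathcal F}\big|E\varphi(V)\{F_\theta(t\mid V)-F_{\theta'}(t\mid V)\}\big|,$$
$$\Omega(u)=\sup\{|\beta-\beta'|:\theta\in\Theta,\ \theta'\in\Theta_0,\ \rho(\theta,\theta')\le u\}.$$

We first state four preliminary results.

**Lemma 3.1.** Under D1–D4, $\sup E\rho(\theta,\widehat\theta)=O(n^{-1/2})$.

Harmonic measure is known to govern the stability of analytic continuation (see Trefethen, 2020), and Polyanskiy et al. (2017) used related bounds to find minimax rates. A direct application would not give the sharp exponent here. The next lemma uses symmetry to transfer a bound from one half-line to its reflection.

**Lemma 3.2.** Let $\mathbb S=\{|\operatorname{Im}y|<\pi\}$, let $d>0$, and let $\mathbb S_d=\mathbb S\setminus\{y\in\mathbb R:|y|\ge d\}$. Let $h$ be even and continuous on $\overline{\mathbb S}$, harmonic on $\mathbb S_d$, and zero on $\partial\mathbb S$. Assume that $h(y)=O(\mathrm e^{|y|/2})$ and that $h\ge h(0)$ on $\mathbb R$.

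Let $\phi_m$ be holomorphic and locally uniformly bounded on $\mathbb S$, and let $L_m\to\infty$. Suppose that

1. $\phi_m(y)-\phi_m(-y)=\Delta_m\psi_m(y)$, where $\Delta_m>0$ and $\psi_m\to\psi\not\equiv0$ locally uniformly on $\mathbb S$;
2. $|\phi_m|+|\phi_m'|\le\exp\{-L_m(h-o(1))\}$ locally uniformly on $(-\infty,-d]$.

Then $\Delta_m\le\exp\{-L_m(h(0)-o(1))\}$.

**Lemma 3.3.** Let $r\ne1$. As $u\downarrow0$,
$$\Omega(u)\le\begin{cases}O(u),&r>0,\ A>1,\\ u^{2\gamma-o(1)},&r>0,\ A\le1,\\ \exp\{-(4-o(1))\sqrt{2A\log(1/u)/\pi}\},&r=0.\end{cases}$$

**Lemma 3.4.** Fix $(\beta,l)$ with $b_0<|\beta|<b_1$ and with strict inequalities in D4. There is $c>0$ such that the following holds for large $n$. Let $1<\lambda\le1+c$, and let $\eta_1,\eta_2$ be symmetric variables, independent of $e$, with variances at most $\sigma^2|\beta|^2$. If the densities $f_1,f_2$ of $e+\eta_1$ and $\lambda e+\eta_2$ satisfy
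$$\mathcal I:=\int_{-\infty}^{y^*}\frac{(f_1-f_2)^2}{f_1+f_2}\le\frac cn,$$
then $R_n\ge c(\lambda-1)$.

Lemmas 3.1–3.3 give the upper bounds in our main result, and Lemma 3.4 is used for the lower bounds.

**Theorem 3.1.** Assume D1–D4.

(a) If $r\notin\{0,1\}$ and $S<2^{-1/r}$, then $R_n\asymp n^{-1/2}$.

(b) If $r\notin\{0,1\}$ and $S\ge2^{-1/r}$, then $R_n=n^{-\gamma+o(1)}$, where $\gamma=\frac2\pi\arccos(S^{r/2})$.

(c) If $r=0$, then $R_n=\exp\{-(4+o(1))\sqrt{\log(1/S)\log n/\pi}\}$.

(d) If $r=1$, then $\liminf R_n>0$, and no two-stage estimator is consistent throughout the model.

The estimator $\widehat\beta$ attains the rates in (a)–(c).

The next result shows that symmetry cannot simply be dropped, and that the threshold $2^{-1/r}$ is not caused by heavy tails. Its first part is a form of the non-identification found by Ridder (1990).

**Theorem 3.2.** (a) If symmetry of $\varepsilon$ is weakened to $E\varepsilon=0$, then for every $r\ge0$ no two-stage estimator is consistent throughout the model.

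(b) Restrict $\varepsilon$ to have a symmetric density between $1/2$ and $2$ times the $N(0,s^2I_p)$ density, where $0<2ps^2\le\sigma^2$. If $r=0$, or if $r>0$ and $S>2^{-1/r}$, the restricted minimax risk satisfies $\sqrt n\,R_n\to\infty$.

**Remark 3.1.** The estimator of Sudheesh et al. (2022) is a two-stage estimator, and their model asks only for mean zero and finite variance of $\varepsilon$. By Theorem 3.2(a), it is not consistent throughout that model.

**Remark 3.2.** The lower bounds in Theorem 3.1 persist if the entire law of $(Z,W)$ is disclosed. The proof compares two models whose errors $\varepsilon_1,\varepsilon_2$ have arbitrarily small variances. In each model, let $v$ be a copy of the other model's $\varepsilon$ plus a small independent normal vector. Then $(Z,W)$ has the same law in both, and the proof of Lemma 3.4 applies with the extra term included in $M$.

## 4. Numerical illustration

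Table 1 gives the exponent of $n^{-1}$ in Theorem 3.1. For example, when $r=0.5$, extending follow-up from $S=0.75$ to $S=0.25$ improves the rate from about $n^{-1/4}$ to about $n^{-1/2}$.

**Table 1.** Minimax exponents for two-stage estimation.

| $r$ | Threshold $2^{-1/r}$ | $S=0.9$ | $S=0.75$ | $S=0.5$ | $S=0.25$ |
|---|---|---|---|---|---|
| 0.25 | 0.06 | 0.10 | 0.17 | 0.26 | 0.36 |
| 0.5 | 0.25 | 0.15 | 0.24 | 0.36 | 0.50 |
| 2 | 0.71 | 0.29 | 0.46 | 0.50 | 0.50 |

## 5. Conclusion

Under symmetric errors, the two-stage approach can be made root-$n$ consistent by long enough follow-up, except in two models. These are proportional hazards and proportional odds, the two most often used. For them, the parametric rate requires further assumptions or the pairing of surrogates with lifetimes, as in Song and Wang (2014).

We have assumed independent censoring and a bounded, continuously distributed predictor. We have not determined the $o(1)$ terms, a limiting distribution in case (a), or a fast algorithm for minimizing (2.2).

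## Appendix

We write $\lesssim$ for inequality up to a constant and $\hat f(s)=\int\mathrm e^{isx}f(x)\,dx$. We have
$$\hat g(s)=\Gamma(1+is)\,\Gamma(\kappa-is)/\Gamma(\kappa),$$
where the factor $\Gamma(\kappa-is)/\Gamma(\kappa)$ is absent for $r=0$.

The product formula for $\Gamma$ shows that $|\hat g(s)|$ is positive and decreasing in $|s|$. The continuous argument $\vartheta$ of $\hat g$, with $\vartheta(0)=0$, is analytic and satisfies $|\vartheta'(s)|\lesssim\log(2+|s|)$. Moreover,
$$\vartheta'''(0)=2\sum_{j\ge0}\{(j+1)^{-3}-(j+\kappa)^{-3}\}\ne0\quad\text{if }r\ne1. \tag{A.1}$$
The function $1-G$ is holomorphic and bounded by one on $|\operatorname{Im}y|<\pi/2$. We denote the logistic distribution function by $G_1$. Its density has transform $\Gamma(1+is)\Gamma(1-is)=\pi s/\sinh\pi s$.

### Proof of Lemma 3.1

Every derivative of $G$ is bounded. Hence all the functions $\varphi(\cdot)F_{\theta'}(t\mid\cdot)$ lie in a fixed multiple of $\mathcal F$.

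Outside an event of probability $O(1/n)$, the smallest eigenvalue of $n^{-1}\sum W_i^TW_i$ is bounded below. In that case $E(|\widehat Q-Q|^2\mid W_1,\dots,W_n)\lesssim1/n$.

By symmetry of $\varepsilon$ and D4, $P(T>\tau)\ge S_0/2$. The inequality of Bitouzé et al. (1999), with the roles of $T$ and $C$ exchanged, states that for an absolute constant $c'$,
$$P\Big\{\sqrt n\sup_tP(T>t)|\widehat S_C(t)-S_C(t)|>x\Big\}\le2.5\,\mathrm e^{-2x^2+c'x}.$$
Thus, outside an event of probability $O(1/n)$, replacing $(\widehat V_i,\widehat S_C)$ by $(V_i,S_C)$ changes (2.2) by $O(n^{-1/2})$ in mean, uniformly over $\Theta_0$.

On a ball, $\mathcal F$ has supremum-norm entropy $O(1/x)$ at radius $x$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). After the replacement, the summands therefore form a bounded class with $L_2$ bracketing entropy $O(1/x)$. The bracketing maximal inequality (ibid., Theorem 2.14.2) bounds the expected supremum of the centred averages by $O(n^{-1/2})$.

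The summand at $\theta'$ has mean $E\varphi(V)\{F_\theta(t\mid V)-F_{\theta'}(t\mid V)\}$. So $Z_n=\sup_{\theta'}|U_n(\theta')-\rho(\theta,\theta')|$ satisfies $E\min(Z_n,1)\lesssim n^{-1/2}$. The result follows from $\rho(\theta,\widehat\theta)\le\min(2,\,2Z_n+1/n)$. ∎

### Proof of Lemma 3.2

Put $\mathcal W_m=\phi_m'\psi_m-\phi_m\psi_m'$. The function $\psi_m$ is odd, and
$$\phi_m(-y)=\phi_m(y)-\Delta_m\psi_m(y),\qquad\phi_m'(-y)=-\phi_m'(y)+\Delta_m\psi_m'(y).$$
Substitution shows that $\mathcal W_m$ is even. Consequently
$$|\mathcal W_m|\le\exp\{-L_m(h-o(1))\} \tag{A.2}$$
holds locally uniformly on *both* half-lines $|y|\ge d$.

We extend this bound to $\mathbb S$. The map $z=\cosh(y/2)/\cosh(d/2)$ sends $\mathbb S_d$ into $\{\operatorname{Re}z>0\}\setminus[1,\infty)$. Write $\arcsin z=x_1+ix_2$, so that $0\le x_1\le\pi/2$ and $|z|\le\cosh x_2$. The function
$$h^*=\cos\{\tfrac32(x_1-\tfrac\pi4)\}\cosh(\tfrac32x_2)$$
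is harmonic on $\mathbb S_d$ and continuous on $\overline{\mathbb S}$, and $h^*\gtrsim(1+|z|)^{3/2}$.

For $\nu>0$, the set $\{h\ge\nu h^*\}$ is therefore a compact subset of $\mathbb S$. Take any open rectangle that contains it and has compact closure in $\mathbb S$. On the intersection of this rectangle with $\mathbb S_d$, the function
$$L_m^{-1}\log|\mathcal W_m|+h-\nu h^*$$
is subharmonic and has boundary values at most $o(1)$. Applying the maximum principle and letting $\nu\downarrow0$, we obtain (A.2) locally uniformly on $\mathbb S$.

Choose $x_0>d$ with $\psi(x_0)\ne0$. Join $-x_0$ to $x_0$ by a path that avoids the zeros of $\psi$ and stays so close to $\mathbb R$ that $h\ge h(0)-\nu$ on it. For large $m$,
$$\Delta_m=\frac{\phi_m}{\psi_m}(x_0)+\frac{\phi_m}{\psi_m}(-x_0)=2\frac{\phi_m}{\psi_m}(-x_0)+\int_{-x_0}^{x_0}\frac{\mathcal W_m}{\psi_m^2}\,dy.$$
Both terms have modulus at most $\exp\{-L_m(h(0)-\nu-o(1))\}$, and $\nu$ is arbitrary. ∎

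### Proof of Lemma 3.3

Consider a sequence of pairs $(\theta,\theta')\in\Theta\times\Theta_0$ with $\rho(\theta,\theta')\le u\to0$. We suppress the sequence index. Fix $0<A'<A$, with $A'>1$ if $A>1$. It suffices to prove the bound, with $A'$ in place of $A$, along a subsequence. We therefore pass to subsequences freely and allow constants to depend on them.

*Step 1: removing the transformation.* As in Horowitz (1996), we differentiate with respect to the covariate.

We may assume that $\beta$ and $l(\tau)$ converge. By D4, there is a fixed $x^*\in\mathcal V$ with
$$\bar y:=\lim\{l(\tau)+x^*\beta\}>\log A'.$$
Let $V^*$ be an independent vector with a smooth even density $w$ such that $w(\cdot-x^*)$ has compact support in $\mathcal V$.

Label the two models $j=1,2$ so that $\lambda=|\beta_1|/|\beta_2|\ge1$. Let $K_j$ be the distribution function of $e-(\varepsilon_j+V^*)\beta_j$, and let $y_j(t)=l_j(t)+x^*\beta_j$. The function $w(\cdot-x^*)/f_V$ and the components of $\nabla w(\cdot-x^*)/f_V$ are multiples of members of $\mathcal F$. Using them in $\rho$ and integrating by parts gives, for $0<t\le\tau$,
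$$|K_1(y_1(t))-K_2(y_2(t))|+|\beta_1K_1'(y_1(t))-\beta_2K_2'(y_2(t))|\lesssim u. \tag{A.3}$$

The laws $K_j$ are tight, and their densities are bounded below on compact sets. One of the $y_j(\tau)$ tends to $\bar y$, so (A.3) shows that both are bounded. It then shows that the unit vectors $\beta_j/|\beta_j|$ differ by $O(u)$. It remains to bound $\lambda-1$.

Put $\alpha_0=\min_jK_j(y_j(\tau))$, $J_1=K_1$ and $J_2(y)=K_2((y-a)/\lambda)$. Choose $a$ so that
$$J_1^{-1}(\alpha_0)=J_2^{-1}(\alpha_0)=:y_0.$$
Both $a$ and $y_0$ are bounded. The functions $J_1$ and $J_2$ are the distribution functions of $e+\eta_1$ and $\lambda e+a+\eta_2$, where the $\eta_j$ are symmetric with bounded variances.

Let $B_j=J_j'\circ J_j^{-1}$. An increment of $B_j$ over an interval of length $x$ is, up to a bounded factor, the integral of $(g'/g)(e)$ over an event of probability $x$. This variable is bounded if $r>0$, and it is one minus a standard exponential variable if $r=0$. Hence (A.3) yields
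$$|B_1-B_2|\le\bar u\quad\text{on }(0,\alpha_0],$$
where $\bar u\asymp u$ for $r>0$ and $\bar u\asymp u\log(1/u)$ for $r=0$.

On every left half-line, $g(y)\gtrsim\mathrm e^y$. Chebyshev's inequality and $\lambda\ge1$ then give $J_j'(y)\ge c_1\mathrm e^y$ for $y\le y_0$. Set $H_j=\exp J_j^{-1}$, so that $H_j'/H_j=1/B_j$ and $B_j\ge c_1H_j$. Since $B_2\le B_1\{1+\bar u/(c_1H_1)\}$,
$$\Big(\log\frac{H_1+\bar u/c_1}{H_2}\Big)'=\frac{H_1}{(H_1+\bar u/c_1)B_1}-\frac1{B_2}\le0.$$
The ratio inside the logarithm exceeds one at $\alpha_0$, and hence on all of $(0,\alpha_0]$. Exchanging the indices, we get $|H_1-H_2|\le\bar u/c_1$ on this interval.

Let $D=J_1-J_2$. Computing the area between the two graphs in two ways, and using that the densities are bounded, we obtain
$$\int_{-\infty}^{y_0}|D(y)|\mathrm e^y\,dy=\int_0^{\alpha_0}|H_1-H_2|\lesssim\bar u,\qquad\sup_{y\le y_0}\mathrm e^y|D(y)|\lesssim\bar u. \tag{A.4}$$

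*Step 2: identification of the limit.* We may assume that $\lambda,a,y_0$ and the laws $F_j$ of $\eta_j$ converge. The limits of $J_1$ and $J_2$ are analytic and agree on a half-line, so they coincide.

The characteristic functions of the limiting symmetric laws are positive near zero. The limiting values of $\lambda$ and $a$ therefore satisfy $\vartheta(\lambda s)+as=\vartheta(s)$ near zero. By (A.1), $\lambda\to1$ and $a\to0$. It follows that $y_0\to\bar y$, so eventually $y_0>\log A'+t_0$ for a fixed $t_0>0$.

Put $\Delta=\lambda-1+|a|$. There is nothing to prove if $\Delta=0$. We may thus assume that $(\lambda-1,a)/\Delta\to(a_1,a_2)\ne(0,0)$.

*Step 3: symmetrization.* For $r>0$, let $w_0$ be a smooth even density supported in $[-t_0,t_0]$, and define
$$k=k_0*(w_0+w_0'/\kappa),\qquad k_0(x)=\kappa\mathrm e^{-x}(1-\mathrm e^{-x})^{\kappa-1}1\{x>0\}.$$
Here $\hat k_0(s)=\Gamma(1-is)\Gamma(1+\kappa)/\Gamma(1+\kappa-is)$. For $r=0$, put $k(x)=g(-x)$ and $\hat w_0=1$. In both cases $\hat k\hat g=\hat w_0\,\pi s/\sinh\pi s$.

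The function $\phi=k*D'=k'*D$ therefore satisfies
$$\hat\phi(s)=\hat w_0(s)\frac{\pi s}{\sinh\pi s}\{\hat F_1(s)-\hat F_2(s)m(s)\},\qquad m(s)=\mathrm e^{ias}\frac{\hat g(\lambda s)}{\hat g(s)}.$$
Since $|m|\le1$, the functions $\phi$ are holomorphic and locally uniformly bounded on $\mathbb S$.

The transform of $\{\phi(y)-\phi(-y)\}/\Delta$ is
$$-2i\,\hat w_0(s)\frac{\pi s}{\sinh\pi s}\hat F_2(s)\frac{\operatorname{Im}m(s)}\Delta.$$
We have $|\operatorname{Im}m(s)|\le|\vartheta(\lambda s)-\vartheta(s)+as|\lesssim\Delta(1+s^2)$, and
$$\operatorname{Im}m(s)/\Delta\to s\{a_1\vartheta'(s)+a_2\}.$$
By (A.1), this limit does not vanish identically near zero. Dominated convergence now gives condition 1 of Lemma 3.2, with a limit $\psi\not\equiv0$.

*Step 4: the case $r>0$.* The kernel $k$ vanishes on $(-\infty,-t_0]$, and each of its derivatives is $O(\mathrm e^{-x})$. By (A.4),
$$|\phi(y)|+|\phi'(y)|\lesssim u\,\mathrm e^{-y},\qquad y\le\log A'.$$

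If $A'>1$, evaluate $\phi(y)-\phi(-y)$ at a point of $(0,\log A')$ where $\psi\ne0$. This gives $\Delta\lesssim u$.

If $A'<1$, apply Lemma 3.2 with $d=\log(1/A')$, $L=\log(1/u)$ and
$$h(y)=\frac2\pi\operatorname{Re}\arcsin\frac{\cosh(y/2)}{\cosh(d/2)}.$$
This function equals one on the two half-lines. By (3.1), $h(0)\to2\gamma$ as $A'\uparrow A$.

*Step 5: the case $r=0$.* The function $HD(\log H)/(1+H)$ is holomorphic and bounded by two on $\operatorname{Re}H>0$. By (A.4), it is $O(\bar u)$ on $(0,A']$. At $H>A'$, the harmonic measure of this segment in the half-plane is
$$\frac2\pi\arcsin\frac{A'}H\ge\frac{2A'}{\pi H}.$$
The maximum principle for the logarithm of the modulus gives
$$|D(\log H)|\lesssim\exp(-L^2/H)\quad(H>A'),\qquad L^2=\frac{2A'}\pi\log\frac1{\bar u}.$$

Put $\xi=\mathrm e^{-y}$. Locally uniformly for real $y$,
$$|\phi(y)|+|\phi'(y)|\lesssim\int_0^\infty|D(\log H)|\,\xi(1+\xi H)^2\mathrm e^{-\xi H}dH\le\exp\{-L(2\mathrm e^{-y/2}-o(1))\}.$$
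Here we used (A.4) for $H\le A'$. For $H>A'$ we used $L^2/H+(1-\nu)\xi H\ge2L\sqrt{(1-\nu)\xi}$, with $\nu>0$ arbitrarily small.

For any $d>0$, the function $h(y)=4\operatorname{Re}\cosh(y/2)/(1+\mathrm e^{-d})$ is at most $2\mathrm e^{-y/2}$ on $(-\infty,-d]$. Apply Lemma 3.2, and then let $d\to\infty$ and $A'\uparrow A$. ∎

### Proof of Lemma 3.4

Put $\varepsilon_j=-\eta_j\beta^T/|\beta|^2$. For $\lambda$ near one, both
$$\theta_1=(\beta,l,F_{\varepsilon_1})\quad\text{and}\quad\theta_2=(\beta/\lambda,l/\lambda,F_{\varepsilon_2})$$
belong to $\Theta$. Under $\theta_j$, the variable $Y=l(T)+V\beta$ has density $f_j$ and is independent of $(W,C)$. In both models, $(\tilde T,\delta,W)$ is the same function of $(\min(Y,y^*),W,C)$.

We have $P_1(Y\ge y^*)\ge S_0/2$. Applying the Cauchy–Schwarz inequality to the atom at $y^*$, we see that the squared Hellinger distance between the two laws of $\min(Y,y^*)$ is at most $(1+4/S_0)\mathcal I$. For small $c$, the two laws of $\mathcal O=(\tilde T_i,\delta_i,W_i)_{i\le n}$ therefore have overlap $\int\min(dP_1,dP_2)\ge1/2$.

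It remains to account for $\widehat Q$. Let $v$ have independent centred normal coordinates with a common small variance. When the design is nonsingular,
$$\Big(\sum W_i^TW_i\Big)^{1/2}(\widehat Q-Q)=M+\mathcal N.$$
Here $M$ comes from the $\varepsilon_i$ and has bounded second moment. The matrix $\mathcal N$ has a fixed nondegenerate normal law and is independent of $(\mathcal O,M)$.

Under each model, $E(|M|^2\mid\mathcal O)$ is bounded by a constant with probability at least $9/10-o(1)$. On that event, the conditional density of $M+\mathcal N$ is bounded below on the unit ball. The overlap of the two laws of $(\mathcal O,\widehat Q)$ is thus at least a fixed multiple of $1/2-2/10-o(1)$. The sum of the two risks of any estimator is at least this overlap times $|\beta-\beta/\lambda|$. ∎

### Proof of Theorem 3.1

*Upper bounds.* We have $|\widehat\beta-\beta|\le\Omega(\rho(\theta,\widehat\theta))$, and $\Omega$ is bounded. In case (a), Lemma 3.3 gives $\Omega(u)\lesssim u$. In case (b), it gives $\Omega(u)\lesssim u^{2\gamma-\nu}$ for every small $\nu>0$. Lemma 3.1 and Jensen's inequality complete these cases. In case (c), Markov's inequality gives
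$$E|\widehat\beta-\beta|\le\Omega(n^{-1/2+\nu})+O(n^{-\nu}),$$
and we let $\nu\downarrow0$.

*Lower bounds: reduction.* Fix $(\beta,l)$ as in Lemma 3.4, with $A''=\exp y^*$ slightly larger than $A$. Fix $0<\omega<\min(1,\kappa)/4$.

Let $\eta_2$ be the sum of two independent variables. The first is centred normal. The second is zero, except that with a small probability it has density $\frac\omega2\mathrm e^{-\omega|x|}$. The variance of $\eta_2$ can be made as small as needed, and its density satisfies $f_0(x)\asymp\mathrm e^{-\omega|x|}$.

For $\lambda=1+\Delta\le2$, define a real function $\mu$ by
$$\hat\mu(s)=\hat f_0(s)\,\Delta^{-1}\{\hat g(\lambda s)/\hat g(s)-1\}.$$
Then $\int\mu=0$, and $\lambda e+\eta_2$ has density $f_2=g*(f_0+\Delta\mu)\gtrsim\mathrm e^{-\omega|y|}$.

The factor multiplying $\hat f_0$ is holomorphic on $|\operatorname{Im}s|\le2\omega$. By Stirling's formula, it grows at most exponentially there, uniformly in $\Delta$. Invert its product with the normal characteristic function along $\operatorname{Im}s=\pm2\omega$, and then convolve with the law of the second variable. This shows that $\mu$ is entire and that, uniformly in $\Delta$,
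$$|\mu(y)|\lesssim\mathrm e^{-\omega|\operatorname{Re}y|},\qquad|\operatorname{Im}y|\le2\pi. \tag{A.5}$$

Suppose we find a real function $\zeta$, and numbers $K\ge1$ and $u$ not depending on $\Delta$, such that
$$\mu-\zeta\text{ is even},\qquad\int\zeta=0,\qquad|\zeta(x)|\lesssim K\mathrm e^{-\omega|x|}, \tag{A.6}$$
$$|(g*\zeta)(y)|\lesssim Ku\,\mathrm e^{-\omega|y|}\qquad(y\le y^*). \tag{A.7}$$
If $\Delta K$ is at most a small constant, then $f_0+\Delta(\mu-\zeta)$ is a symmetric density bounded by $2f_0$. Take it as the density of $\eta_1$. Then $f_2-f_1=\Delta\,g*\zeta$, so
$$\mathcal I\lesssim(\Delta Ku)^2. \tag{A.8}$$

The choice $\zeta=\mu$, $K=u=1$ gives $R_n\gtrsim n^{-1/2}$ by Lemma 3.4. This proves (a) and the boundary case of (b).

If $r=1$, then $\mu$ is even, and we can take $\zeta=0$ with $\Delta$ fixed. The two resulting parameter values do not depend on $n$, and their laws of $(\mathcal O,\widehat Q)$ have overlap bounded away from zero. This proves (d).

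*Construction of $\zeta$.* Put $\check\mu(x)=\mu(-x)$ and $\Psi=G_1*(\mu-\check\mu)$. The function $\Psi$ is even. By (A.5), it is holomorphic and $O(\mathrm e^{-\omega|\operatorname{Re}y|})$ on $|\operatorname{Im}y|<2\pi$.

Let $\Upsilon$ be even, real on $\mathbb R$, holomorphic on $\mathbb S$, and continuous and bounded by three on $\overline{\mathbb S}$. Assume that $I=\int\mathrm e^{-x^2}\Upsilon(x)\,dx>0$. Define
$$\chi(y)=\frac1I\int_0^\infty\mathrm e^{-(y-t)^2}\Upsilon(y-t)\,dt,\qquad\Phi=\Psi\chi,\qquad\zeta(x)=\frac{\Phi(x+i\pi)-\Phi(x-i\pi)}{2\pi i}.$$

A contour shift gives $\hat\zeta(s)=\hat\Phi(s)\sinh(\pi s)/(\pi i)$. Hence $\int\zeta=0$ and $G_1*\zeta=\Phi$. Since $\chi(y)+\chi(-y)=1$,
$$\{G_1*(\zeta-\check\zeta)\}(y)=\Phi(y)+\Phi(-y)=\Psi(y).$$
Therefore $\zeta-\check\zeta=\mu-\check\mu$, and (A.6) holds with $K=\max(1,1/I)$.

We build $\Upsilon$ from
$$P_N(z)=\mathrm e^{-N\pi/2}\cosh(N\arccos z).$$
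Because $\cosh$ is even, $P_N$ is holomorphic off $(-\infty,-1]$. It satisfies

- $|P_N|\le1$ on $\operatorname{Re}z\ge0$;
- $P_N(z)\ge\frac12\exp(-N\arcsin z)$ on $[0,1]$;
- $|P_N|\lesssim\mathrm e^{-N\pi/2}$ within distance $N^{-2}$ of $[1,\infty)$.

The last bound follows from $\cos(\operatorname{Re}\arccos z)=(|z+1|-|z-1|)/2$. We take $N=(1+\nu)\log n/\pi$ with $\nu>0$.

*Case (b), with $A<1$.* Take $A''<1$, let $d=-y^*$, and put
$$\Upsilon(y)=P_N\{\cosh(y/2)/\cosh(d/2)\}.$$
Let $\gamma''$ be given by (3.1) with $A''$ in place of $A$. The negative part of $\Upsilon$ on $\mathbb R$ is $O(\mathrm e^{-N\pi/2})$. Integrating over $|x|\le1/N$ therefore gives $I\gtrsim N^{-1}\mathrm e^{-\pi\gamma''N}$.

By Cauchy's estimates, for each fixed $j$ and all $y\le-d$,
$$|\Phi^{(j)}(y)|\lesssim KN^{2j}\mathrm e^{-N\pi/2}\mathrm e^{-\omega|y|}.$$
The Gaussian factor in $\chi$ absorbs the exponentials produced by the chain rule.

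Fix an integer $j_0>\kappa$, and let $k_1$ be the density of minus the logarithm of a $\mathrm{Beta}(\kappa,j_0-\kappa)$ variable. Comparing Fourier transforms gives
$$g*\zeta=k_1*\prod_{j=1}^{j_0-1}\Big(1+\frac1j\frac d{dy}\Big)\Phi'.$$
Since $k_1$ is supported on $(0,\infty)$, (A.7) holds with $u=N^{2j_0}\mathrm e^{-N\pi/2}=o(n^{-1/2})$.

Take $\Delta$ to be a small multiple of $1/K$. Then (A.8) and Lemma 3.4 give $R_n\ge n^{-(1+\nu)\gamma''-o(1)}$. Let $\nu\downarrow0$ and $A''\downarrow A$.

*Case (c).* Define
$$\Pi(\xi)=\int_0^\infty P_N(A''/H)(1+H)^{-2}\mathrm e^{-\xi H}dH.$$
Rotate the ray of integration through angles up to $\pm\pi/2$. This extends $\Pi(\mathrm e^y)$ holomorphically to $\mathbb S$ and continuously to $\overline{\mathbb S}$, with modulus at most $\pi/2$. Take $\Upsilon(y)=\Pi(\mathrm e^{-y})\Pi(\mathrm e^y)$.

For $\xi>0$, the negative part of $\Pi(\xi)$ is $O(\mathrm e^{-N\pi/2})$. For $|\log\xi|\le1/N$, integration over $|H-\sqrt{NA''}|\le1$ gives $\Pi(\xi)\gtrsim N^{-1}\exp(-2\sqrt{NA''})$. Hence
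$$I\gtrsim N^{-3}\exp(-4\sqrt{NA''}).$$

To verify (A.7), put $\xi=\mathrm e^{-y}$ and write
$$\Phi(y)=\frac1I\int_0^\infty\Pi(\xi\mathrm e^t)M_t(\xi)\,dt,\qquad M_t(\xi)=\Psi(y)\,\mathrm e^{-(y-t)^2}\,\Pi(\mathrm e^{y-t}).$$
On $\operatorname{Re}\xi\ge1$, the function $M_t$ is holomorphic and $|M_t(\xi)|\lesssim\exp(-t^2-\log^2|\xi|)$. By inversion along $\operatorname{Re}\xi=1$, it is the Laplace transform of a function on $(0,\infty)$ that is $O(\mathrm e^{H-t^2})$.

Also, $\Pi(\xi\mathrm e^t)$ is the Laplace transform of a function that is bounded by one and is $O(\mathrm e^{-N\pi/2})$ on $(0,A'']$, uniformly in $t\ge0$. By the convolution theorem, $\Phi$ is the Laplace transform of a function that is $O(K\mathrm e^{-N\pi/2})$ on $(0,A'']$.

On the other hand, the identity $G_1(y-x)=\int_0^\infty\mathrm e^{-\xi H}g(\log H-x)\,dH/H$ gives
$$\Phi(y)=\int_0^\infty\mathrm e^{-\xi H}\,\frac{(g*\zeta)(\log H)}H\,dH.$$
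Uniqueness of Laplace transforms shows that $|(g*\zeta)(y)|\lesssim K\mathrm e^{-N\pi/2}\mathrm e^y$ for $y\le y^*$. Thus (A.7) holds with $u=\mathrm e^{-N\pi/2}=o(n^{-1/2})$.

Taking $\Delta$ to be a small multiple of $1/K$ in Lemma 3.4, we obtain $R_n\gtrsim N^{-3}\exp(-4\sqrt{NA''})$. Let $\nu\downarrow0$ and $A''\downarrow A$. ∎

### Proof of Theorem 3.2

(a) Fix a small $\Delta>0$, and let $\eta_1$ have the density $f_0+\Delta\mu$ from the preceding proof. Then $e+\eta_1$ and $\lambda e+\eta_2$ have the same law. In the first model, subtract $E\eta_1=\Delta Ee$ from both $\eta_1$ and $l$.

This gives two fixed models with mean-zero errors, different coefficients, and the same law of $\mathcal O$. By the proof of Lemma 3.4, their laws of $(\mathcal O,\widehat Q)$ have overlap bounded away from zero. No estimator is consistent at both.

(b) Choose $(\beta,l)$ as in Lemma 3.4, with $y^*<0$ if $r>0$. Now let $f_0$ be the $N(0,s^2|\beta|^2)$ density and let $\eta_2\sim f_0$. Put $\mathcal H=L_2((-\infty,y^*],\mathrm e^{-y}dy)$.

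For small $\Delta$, the quotient $(f_2-g*f_0)/\Delta$ is $O(\mathrm e^{2y/3})$ on $(-\infty,y^*]$. By dominated convergence, it converges in $\mathcal H$ to some $\dot f$ as $\Delta\downarrow0$.

We claim that the functions $g*\zeta$ are dense in $\mathcal H$, where $\zeta$ ranges over the even continuous functions with compact support and zero integral. Suppose that $b\in\mathcal H$ is orthogonal to all of them, and put
$$B(x)=\int_{-\infty}^{y^*}b(y)\,\mathrm e^{-y}g(y-x)\,dy.$$
Then $B(x)+B(-x)$ is constant.

We have $g(y)=\sum_{j\ge1}g_j\mathrm e^{jy}$, with every $g_j\ne0$. The series converges for $y<0$ if $r>0$, and everywhere if $r=0$. Since $b$ is integrable, for $x$ near zero,
$$B(x)=\sum_{j\ge1}g_j\,\mathrm e^{-jx}\int_{-\infty}^{y^*}b(y)\,\mathrm e^{(j-1)y}dy.$$
Uniqueness of Laurent expansions in $\mathrm e^x$ forces all these integrals to vanish. The Weierstrass approximation theorem then gives $b=0$, which proves the claim.

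Given $\nu>0$, choose such a $\zeta$ with $\|\dot f-g*\zeta\|_{\mathcal H}<\nu$, and give $\eta_1$ the density $f_0+\Delta\zeta$. For small $\Delta$, this lies between $f_0/2$ and $2f_0$. Hence $f_1\gtrsim\mathrm e^y$ on $(-\infty,y^*]$ and $\mathcal I\lesssim\nu^2\Delta^2$, with constants not depending on $\nu$.

In the proof of Lemma 3.4, add to each $\varepsilon_j$ the projection of an independent $N(0,s^2I_p)$ vector onto the orthogonal complement of $\beta$. Both models then lie in the restricted class. Taking $\Delta$ to be a small multiple of $1/(\nu\sqrt n)$ gives $\liminf\sqrt n\,R_n\gtrsim1/\nu$. Since $\nu$ is arbitrary, the result follows. ∎
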